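# Proper Anchors Overfit: A Calibration Floor for Non-Convex Classifier Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Focal Calibration Loss (FCL) adds a Brier anchor of weight $\lambda$ to focal loss, and its population calibration error vanishes as $\lambda\to\infty$. We ask whether a proper anchor also calibrates a classifier fitted to a finite sample. For linear classifiers on two Gaussian classes, we prove that it cannot do so once the classifier overfits. Every near-minimizer whose generalization gap exceeds a vanishing threshold is over-confident at every confidence level, and its calibration error is at least a constant times the gap (capped at one). The theorem covers the log, Brier and spherical scores, and every smooth symmetric proper loss whose gradient does not grow as a correct prediction becomes more confident. The model class may be any cone of bounded normalized Gaussian width that contains an informative direction. Neither the loss nor the class needs to be convex, and no assumption is made on the optimization landscape. For unconstrained FCL with $n$ samples in dimension $d$, a strong anchor leaves a calibration error of at least a constant times $d/n$. For small $d/n$ this order is sharp, and calibration requires $\lambda\asymp n/d$. The proof rests on an exact inequality for selecting among correlated Gaussian margins, derived from a comparison of the Gaussian perimeters of nested polyhedra.

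## 1. Introduction

A proper loss is minimized in the population by the true class probabilities. Focal loss is not proper [6], yet it often gives better-calibrated networks than cross-entropy [19]. Liang, Zheng, Zhang and Chen [15] combine focal loss with a proper Brier anchor. They bound the squared calibration error of the population minimizer by $O(1/\lambda)$, and by $O(1/\lambda^2)$ for interior posteriors. In their experiments, however, the test calibration error eventually *increases* with $\lambda$. They note that their theory does not account for this.

One explanation would blame the optimizer or a misspecified model. Another is that a proper loss is the wrong training target even when the model is correct and the global minimum is found. The second explanation is hard to establish because the Brier score is not convex in the logits. Its empirical risk may have many competing minima, and the usual asymptotic formulas need not apply. It is also conceivable that a bounded proper loss escapes the over-confidence of cross-entropy.

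We prove that the second mechanism occurs for Gaussian classes. The contributions are:

1. **A selection inequality.** Choose among calibrated or under-confident classifiers with a common margin distribution by minimizing a proper loss on one example plus arbitrary costs. On average, the chosen classifier gains from larger logits (Theorem 5.1). The other training examples enter only through the costs, so the shape of the landscape is irrelevant.
2. **A calibration floor.** For non-convex losses and non-convex model classes, over-confidence is bounded below by a constant times the generalization gap (Theorem 5.3). The bound is non-asymptotic and survives a small improper perturbation of the loss.
3. **The scale of the anchor weight.** For small $d/n$, FCL is over-confident when $\lambda\gg n/d$ and under-confident when $1+\lambda\ll n/d$ (Theorem 5.4). Some posterior distortion is therefore necessary for test calibration.

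## 2. Related work

**Focal and proper losses.** Focal loss is due to Lin et al. [16], and Charoenphakdee et al. [6] describe its population distortion. Komisarenko and Kull [12] suggest that its under-confidence offsets the over-confidence caused by a generalization gap. Theorem 5.4 proves a quantitative form of that idea. Błasiok et al. [3] obtain calibration from local optimality of the *population* proper loss. Carrell et al. [5] give empirical evidence that the error generalization gap bounds the calibration gap from above. Our bound is from below and uses the gap in the training loss.

**Calibration in high dimensions.** Building on Sur and Candès [20], Bai et al. [1] prove that well-specified logistic regression with Gaussian covariates is over-confident for sufficiently small $d/n$. They also treat convex losses matched to other activations. Clarté et al. [7] and Berta et al. [2] compute limiting calibration errors for regularized logistic regression, the latter on Gaussian classes. Li and Sur [14] give a provable post-hoc correction. These analyses concern convex training problems.

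**Non-convex empirical risk.** Vilucchio et al. [21] and Montanari and Saeed [17] characterize non-convex minimizers under a stability condition or at a large sample ratio. Montanari and Zhou [18] study landscapes with many separated minima. We prove a one-sided statement about calibration without characterizing the minimizer, and need no such condition.

## 3. Preliminaries

**Setting.** The label $y\in\{\pm1\}$ is uniform and $x\mid y\sim N(y\mu,I_d)$. Thus $yx=\mu+z$ with $z$ standard Gaussian. A classifier $\theta$ reports probability $\sigma(\theta\cdot x)$ for $y=1$, where $\sigma(u)=1/(1+e^{-u})$. The true posterior corresponds to $\theta=2\mu$.

The model class $\Theta\subseteq\mathbb R^d$ is a *cone*: it is closed under multiplication by positive scalars. Examples include the whole space, sparse vectors, low-rank matrices and arbitrary unions of subspaces. Any nonsingular common covariance reduces to $I_d$ by whitening, which maps cones to cones.

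We write $\varphi,\Phi$ for the standard normal density and distribution function, and $G$ for a standard normal variable. The normalized width of a set $N$ of unit vectors is
$$w(N)=n^{-1/2}\,\mathbb E\sup_{e\in N}e\cdot z .$$
It is at most $\sqrt{d/n}$. For $k$-sparse vectors it is of order $\sqrt{k\log(2d/k)/n}$, so bounded width allows $d\gg n$.

**Calibration.** Write $\theta=re$ with $r>0$ and $\|e\|=1$, and put $c=e\cdot\mu$. Bayes' rule gives the standard identity
$$\Pr(y=1\mid\theta\cdot x=u)=\sigma(\beta u),\qquad \beta=\beta(\theta)=2c/r .$$
The classifier is calibrated if $\beta=1$. It is over-confident at every confidence level above $1/2$ if $\beta<1$, and under-confident if $\beta>1$. Its unbinned expected calibration error is
$$\mathrm{ECE}(\theta)=\mathbb E\,\bigl|\sigma(r|c+G|)-\sigma(2c|c+G|)\bigr|. \tag{1}$$
The $\ell_2$ calibration error used in [15] is at least as large.

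**Risks.** For a margin loss $f\ge0$ and $n$ independent examples, let
$$R_n(\theta)=\frac1n\sum_i f(y_i\theta\cdot x_i),\qquad R(\theta)=\mathbb Ef(y\theta\cdot x),\qquad \mathrm{Gap}=R-R_n .$$
A *near-minimizer* is any $\theta\in\Theta$ with $R_n(\theta)\le\inf_\Theta R_n+n^{-1/2}$. Near-minimizers exist even for separable data.

## 4. Anchored objectives

An *anchor* is a $C^2$ loss $\ell:\mathbb R\to[0,\infty)$ whose gradient weight $D=-\ell'$ is positive, bounded and Lipschitz, and satisfies
$$D(-u)=e^uD(u)\quad\text{for all }u, \tag{P}$$
$$D\text{ is nonincreasing on }[0,\infty). \tag{M}$$

Condition (P) is strict propriety. Indeed, the conditional risk $\eta\ell(u)+(1-\eta)\ell(-u)$ then has derivative $D(u)((1-\eta)e^u-\eta)$, which changes sign exactly at $\sigma(u)=\eta$. Condition (M) says that among correctly classified examples, easier ones receive no more gradient. It is weaker than convexity.

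| Anchor | $D(u)$ | Convex |
|---|---|---|
| Log loss | $\sigma(-u)$ | yes |
| Brier score $\mathrm{Br}(u)=2\sigma(-u)^2$ | $4\sigma(u)\sigma(-u)^2$ | no |
| Spherical score | $e^{-2u}(1+e^{-2u})^{-3/2}$ | no |
| Symmetric beta family [4], $p>0$ | $\sigma(u)^p\sigma(-u)^{p+1}$ | no |

Positive combinations of anchors are anchors.

An *anchored objective* is $f=\ell+\varepsilon g$, where $0\le\varepsilon\le1$ and $g\ge0$ is any $1$-Lipschitz loss. Binary FCL is $\mathrm{Foc}+\lambda\,\mathrm{Br}$, with
$$\mathrm{Foc}(u)=\sigma(-u)^\gamma\log(1+e^{-u}).$$
For large $\lambda$ we divide by $\lambda$, which gives an anchored objective with $\varepsilon=O(1/\lambda)$. The value $\lambda=\infty$ denotes the Brier score.

## 5. Theoretical analysis

The analysis has three steps. Core Result 1 shows that the best attainable training loss is still decreasing when the logits reach their calibrated scale. Core Result 2 turns this into a statement about every near-minimizer. Core Result 3 applies it to FCL. The proofs are in Supplementary Sections S1–S5.

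### 5.1 Core Result 1: selection favours larger logits

If a fixed classifier is calibrated, its margin $M$ satisfies $\mathbb E[D(M)M]=0$, so rescaling brings no first-order gain. Selection turns this identity into an inequality.

**Theorem 5.1 (Selection inequality).** *Let $\ell$ be an anchor, let $e_0,\dots,e_J$ be distinct unit vectors, and let $h_0,\dots,h_J$ be real numbers. Let $0<r\le2c$ and $M_j=r(c+e_j\cdot z)$. If $\hat\jmath$ minimizes $\ell(M_j)+h_j$, then*
$$\mathbb E\bigl[D(M_{\hat\jmath})M_{\hat\jmath}\bigr]\ge0 .$$

In the application, $h_j$ is the total loss of direction $e_j$ on the other $n-1$ examples. For a nonempty set $N$ of unit vectors and $c>0$, define the training profile
$$F(r)=\mathbb E\inf_{e\in N}\frac1n\sum_{i=1}^n\ell\bigl(r(c+e\cdot z_i)\bigr).$$

**Proposition 5.2 (Descent past the calibrated scale).** *For every $n$, $d$ and $N$, the profile $F$ is nonincreasing on $[0,2c]$. Moreover, given $\ell$, $0<c_0\le c_1$ and $w_1>0$, there are $a,C>0$ with the following property. If $c\in[c_0,c_1]$ and $w=w(N)\in[Cn^{-1/2},w_1]$, then*
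$$F(r)-F(r')\ge a\,w\,(r'-r)\qquad\text{for }0\le r\le r'\le2c+aw .$$

### 5.2 Core Result 2: overfitting forces over-confidence

**Theorem 5.3 (Calibration floor).** *Fix an anchor $\ell$ and positive numbers $\rho_0,\rho_1,w_1$. There are $a,C>0$, depending only on these, for which the following holds.*

*Let $n\ge C$ and $\|\mu\|\le\rho_1$. Let $\Theta$ be a cone whose unit vectors have normalized width at most $w_1$ and include some $e$ with $e\cdot\mu\ge\rho_0$. Let $f=\ell+\varepsilon g$ be an anchored objective. With probability at least $1-1/n$, every near-minimizer $\theta$ with*
$$\mathrm{Gap}(\theta)\ge C\Bigl(\varepsilon+(\log n/n)^{1/4}\Bigr)$$
*satisfies*
$$1-\beta(\theta)\ge a\min\{\mathrm{Gap}(\theta),1\},\qquad \mathrm{ECE}(\theta)\ge a\min\{\mathrm{Gap}(\theta),1\}.$$

The constants do not depend on $d$, and $\Theta$ need not contain the Bayes classifier. The theorem includes, for example, best-subset selection and rank-constrained fitting under the Brier score. For $\varepsilon=0$ it says that a classifier trained with an anchor can be asymptotically calibrated only if its generalization gap vanishes.

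### 5.3 Core Result 3: the anchor weight must scale as $n/d$

**Theorem 5.4.** *Let $\Theta=\mathbb R^d$, fix $\|\mu\|=\rho>0$, and let $d/n\to\kappa\in(0,\kappa_1]$, where $\kappa_1$ is arbitrary. There are $a,C,\kappa_0>0$, depending only on $\rho$, $\kappa_1$ and the anchor or focal exponent, such that the following hold with probability tending to one.*

1. *(Floor.) Every near-minimizer for an anchor, or for FCL with $\lambda\ge C/\kappa$, satisfies*
$$1-\beta\ge a\kappa,\qquad \mathrm{ECE}\ge a\kappa .$$
2. *(Converse.) If $\gamma>0$, $\kappa\le\kappa_0$ and $\lambda\in[0,\infty]$, then FCL has a minimizer, and every minimizer satisfies*
$$1-\beta\le C\kappa-\frac{a}{1+\lambda}.$$

For small $\kappa$ and a strong anchor, the two parts give $1-\beta\asymp d/n$. Part 2 gives under-confidence whenever $1+\lambda<a/(C\kappa)$. Asymptotic calibration therefore requires
$$\frac{a}{C\kappa}-1\le\lambda<\frac C\kappa .$$

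### 5.4 Standard and new ingredients

We use Gaussian isoperimetry, concentration, symmetrization and contraction [13], Ehrhard's inequality [8], and the Slepian–Gordon comparisons [9]. Leave-one-out conditioning is standard, as is differentiating Ehrhard's inequality (see [11]). Bounding a transition rate by the flux through a separating surface is the idea of variational transition-state theory [10].

To our knowledge, the perimeter comparison in Lemma S1.1 and the four results above are new.

## 6. Discussion

The population bound of [15] and Theorem 5.4 describe two competing effects. The focal term lowers confidence by an amount that the anchor suppresses at rate $1/\lambda$. Fitting the classifier's direction raises confidence by an amount of order $d/n$, and the anchor does not suppress this. A very strong anchor removes the first effect and leaves the second.

This agrees qualitatively with the interior optimum in $\lambda$ reported in [15]. It also shows that no single anchor weight can calibrate at all sample ratios, even in a correctly specified model.

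## 7. Limitations

The results concern two balanced Gaussian classes and logits that are linear in the features, without an intercept. They do not cover feature learning or multiclass prediction. They apply to global near-minimizers, so early stopping and norm penalties may behave differently. We do not know whether (M) can be dropped. Theorem 5.4 determines the order of any calibrating weight, but does not prove that a weight giving exactly $\beta=1$ exists.

## 8. Conclusion

On Gaussian classes, the standard proper losses turn overfitting into over-confidence whether or not the training problem is convex. Strengthening a proper anchor therefore leads to a positive calibration floor. For FCL at small $d/n$, avoiding miscalibration requires a focal component of relative weight of order $d/n$.

---

# Supplementary material: proofs

The letters $a,C$ denote positive constants that may change between occurrences. They depend only on the parameters allowed in the statement being proved.

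## S1. A comparison of Gaussian perimeters

Fix distinct unit vectors $e_0,\dots,e_J$, and let $\nu$ be standard Gaussian measure. For $t\in\mathbb R$ and $\delta\in[0,\infty]^{J+1}$ with $\delta_0=0$, set
$$A(t,\delta)=\{z:e_j\cdot z<t+\delta_j\text{ for all }j\}.$$
The Gaussian area of facet $j$ is
$$P_j=\varphi(t+\delta_j)\Pr\bigl(e_i\cdot z<t+\delta_i\ \forall i\ne j\ \big|\ e_j\cdot z=t+\delta_j\bigr).$$
Omitting indices with $\delta_j=\infty$ from all sums, put
$$P=\sum_jP_j,\qquad Q=\sum_j\delta_jP_j,\qquad \tau=\Phi^{-1}(\nu(A))\le t .$$
For an empty set, $P$, $Q$, $\varphi(\tau)$ and $|\tau|\varphi(\tau)$ are all zero.

Gaussian isoperimetry, in its perimeter and enlargement forms, gives
$$P\ge\varphi(\tau),\qquad \tau(t+s,\delta')\ge\tau(t,\delta)+s\quad(s\ge0,\ \delta'\ge\delta). \tag{2}$$

We also have
$$-tP-Q\le|\tau|\varphi(\tau)\qquad\text{if }t\le0. \tag{3}$$
To see this, let $\tau(v)=\Phi^{-1}(\nu(A+v))$. This function is smooth, and it is concave by Ehrhard's inequality. It satisfies $\|\nabla\tau\|\le1$, because half-spaces maximize $\int_Ae\cdot z\,d\nu$ among sets of given measure. The divergence theorem now gives
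$$-tP-Q=\Delta_v\,\nu(A+v)\big|_{v=0}=\varphi(\tau)\bigl(\Delta\tau-\tau\|\nabla\tau\|^2\bigr)\le|\tau|\varphi(\tau).$$

**Lemma S1.1 (Perimeter comparison).** *Let $\alpha,c>0$ and $\delta^+\ge\delta^-$. Put*
$$A_-=A(-\alpha-c,\delta^-),\qquad A_+=A(\alpha-c,\delta^+),\qquad \alpha'=\alpha+\tfrac13\min(\alpha,c).$$
*With subscripts indicating the set,*
$$P_+\ge e^{2\alpha c}\bigl(P_--Q_-/\alpha'\bigr).$$

*Proof.* Assume $A_-\neq\emptyset$. Write $b=\alpha+c$ and $m=\min(\alpha,c)$. Note that $\varphi(\alpha-c)=e^{2\alpha c}\varphi(b)$ and $\alpha'\le b$.

**Case 1: $\alpha+m\ge1$.** Then $b\ge1$ and $2\alpha\ge1$. Write $\tau_-=-b-\zeta$ with $\zeta\ge0$. By (3),
$$P_--Q_-/b\le(1+\zeta/b)\,\varphi(b+\zeta)\le\varphi(b)\,e^{-(b-1)\zeta-\zeta^2/2}.$$
By (2), $\tau_+\in[\alpha-c-\zeta,\alpha-c]$. The minimum of $\varphi$ on an interval is at an endpoint, so
$$P_+\ge\varphi(\alpha-c)\min\{1,e^{(\alpha-c)\zeta-\zeta^2/2}\}\ge\varphi(\alpha-c)\,e^{-(b-1)\zeta-\zeta^2/2}.$$
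These two bounds prove the claim.

**Case 2: $\alpha+m<1$.** We construct a stationary motion in which every sufficiently fast exit from $A_-$ is followed by its own exit from $A_+$.

*The motion.* Set
$$s=(c-\alpha)_+,\qquad k=\frac{4\alpha c}{b^2-s^2}\le1,\qquad \omega(t)=k\min(-t,b)\,\mathbf 1\{t<-s\}.$$
Then $b-s=\alpha+m<1$, and $\omega$ is nonincreasing. Define
$$H(z)=\max_j(e_j\cdot z-\delta_j^-),\qquad W_0(z)=-\int_{H(z)}^\infty\omega(t)\,dt .$$
On $\partial A_-$ we have $H=-b$, so $W_0=-2\alpha c$. On $\partial A_+$ we have $H\ge\alpha-c\ge-s$, so $W_0=0$.

For $\eta>0$, let $W$ be the convolution of $z\mapsto-\int_{H(z)+\eta}^\infty\omega$ with a smooth probability kernel supported in the ball of radius $\eta$. Since $H$ is $1$-Lipschitz,
$$\|\nabla W(z)\|\le\omega(H(z)),\qquad |W-W_0|\le2b\eta. \tag{4}$$
The equation $\ddot z=-z-\nabla W(z)$ defines a global smooth flow. By Liouville's theorem and conservation of energy, it preserves the probability measure $Z^{-1}e^{-W(z)}\nu(dz)\nu(d\dot z)$, where $Z$ is the normalizing constant. Start the flow from this measure.

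By the flux (Rice) formula, the mean number of outward crossings of a facet per unit time, with normal speed greater than $v\ge0$, is
$$Z^{-1}\varphi(v)\int_{\rm facet}e^{-W}\,d(\text{Gaussian area}). \tag{5}$$
Here we used $\int_v^\infty u\varphi(u)\,du=\varphi(v)$. Tangential hits and hits on intersections of facets have probability zero, since they require meeting a codimension-two subset of phase space.

Call an outward crossing of facet $j$ of $A_-$ a *launch* if $\xi=\delta_j^-/\alpha'<1$ and its normal speed satisfies $v^2>2\xi+\xi^2$. Since $e^{-\xi-\xi^2/2}\ge1-\xi$, formula (5) shows that launches occur at mean rate at least
$$Z^{-1}\varphi(0)\,e^{2\alpha c-2b\eta}(P_--Q_-/\alpha').$$
Exits from $A_+$ occur at mean rate at most $Z^{-1}\varphi(0)e^{2b\eta}P_+$.

We will show that an exit from $A_+$ occurs between any two launches. On any time interval, launches then outnumber exits by at most one. Comparing mean rates and letting $\eta\to0$ proves the lemma. So consider launches at times $0$ and $T>0$.

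*Step 1: $T\ge\pi$.* Let the first launch use facet $j$. Put
$$\delta=\delta_j^-,\qquad y(t)=e_j\cdot z(t),\qquad y_0=\delta-b,\qquad y_1=\delta-s .$$
Then $y(0)=y_0<-2c/3$ and $y(T)\le y_0$. Since $H\ge y-\delta$, (4) gives
$$|\ddot y+y|\le k(\delta-y)\,\mathbf 1\{y<y_1\}. \tag{6}$$
In particular, $\ddot y\ge-\delta$ while $y<y_1$. As $b-s<1$ and $\xi\ge\delta$, the function $y$ increases to $y_1$. It arrives at a time $t_1<T$ with speed $v_1$ satisfying
$$v_1^2\ge v^2-2\delta(b-s)>\delta^2 .$$
It then coincides with a sinusoid $\bar y$ solving $\ddot{\bar y}=-\bar y$, until it returns to $y_1$ at a time $t_2<T$. If $y_1\le0$, then $t_2-t_1\ge\pi$ and the step is complete.

Suppose $y_1>0$. Then $t_2-t_1=\pi-2\vartheta$, where $\vartheta=\arctan(y_1/v_1)<\pi/4$. By concavity,
$$\bar y(t_2+u)\ge y_1(1-u/\vartheta)\ge0\qquad(0\le u\le\vartheta).$$
Let $\zeta\ge0$ be the maximum of $\bar y-y$ on $[t_2,t_2+\vartheta]$. Variation of constants in (6), with $\vartheta^2<2/3$, gives
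$$\zeta\le k\int_0^\vartheta(\vartheta-u)\Bigl(s+\frac{y_1u}{\vartheta}+\zeta\Bigr)du\le k\Bigl(\frac s3+\frac{y_1}9\Bigr)+\frac\zeta3 .$$
Thus $\zeta\le k(s/2+y_1/6)$. If $\alpha\le c$, this is at most $\delta/2\le2c/3$. If $\alpha>c$, then $s=0$ and it is at most $kb/6\le2c/3$.

Hence $y\ge-2c/3>y_0$ on $[t_2,t_2+\vartheta]$. Inequality (6) is invariant under time reversal, so the same holds on $[t_1-\vartheta,t_1]$. We have found an interval of length $\pi$ that contains $t_1$ and on which $y>y_0$. It must lie inside $(0,T)$.

*Step 2: the motion leaves $A_+$.* Put $p(t)=e_0\cdot z(t)$, so that $p(0),p(T)\le-b$. The function $X=-b-p$ satisfies
$$\ddot X+X\le\omega(H)-b\le0 .$$
The last inequality is strict just after time $0$, when $H>-b$. Integrating against $\sin t$ over $[0,\pi]$ gives $X(0)+X(\pi)<0$. Therefore $p(\pi)>-b$, and in particular $\pi<T$.

Start from the last time before $\pi$ at which $p=-b$. Since $H\ge p$, we have $\ddot p\ge(1-k)|p|\ge0$ while $-b\le p<-s$. So $p$ increases to $-s$ and arrives with positive speed.

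If $\alpha\le c$, then $-s=\alpha-c$. If $\alpha>c$, then $s=0$, and $\dot p^2+(1-k)p^2$ is nondecreasing during this ascent. The speed at $0$ is therefore at least $b\sqrt{1-k}=\alpha-c$. The force $\nabla W$ vanishes while $p\ge0$, so $p$ continues up to $\alpha-c$.

In both cases $p$ reaches $\alpha-c$ before returning to $-b$, and hence before time $T$. Since $z(0)\in A_+\subseteq\{e_0\cdot z<\alpha-c\}$, the motion has exited $A_+$. ∎

## S2. Proof of Theorem 5.1

Put $X_j=c+e_j\cdot z$, $L(t)=\ell(rt)/r$ and $D_r(t)=D(rt)=-L'(t)$. Divide the costs by $r$. After subtracting a constant and relabelling, assume $h_j\ge h_0=0$.

Ties have probability zero. For non-parallel directions this follows by conditioning on one margin. For opposite directions it follows because $u\mapsto L(c+u)-L(c-u)$ is strictly monotone.

Let $U=X_{\hat\jmath}$, and define $Y$ by $L(Y)=L(U)+h_{\hat\jmath}$. This value lies between $L(U)$ and $L(X_0)$, so
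$$X_0\le Y\le U .$$
Define $\delta_j(t)$ by $\int_t^{t+\delta_j(t)}D_r=h_j$, with $\delta_j(t)=\infty$ if there is no finite solution. Then
$$\{Y<t\}=A(t-c,\delta(t)).$$
Write $P_j(t),P(t),Q(t)$ for the quantities attached to this set.

Given $X_j=u$, index $j$ can win only if $L(u)+h_j=L(t)$ for some $t$. In that case $u=t+\delta_j(t)$, and $j$ wins exactly when $X_i<t+\delta_i(t)$ for all $i\ne j$. Thus $\Pr(\hat\jmath=j,\ U\in du)=P_j(t)\,du$. Since $D_r(u)\,du=D_r(t)\,dt$, we obtain
$$\mathbb E[D_r(U)\psi(Y,U)]=\int D_r(t)\sum_j\psi\bigl(t,t+\delta_j(t)\bigr)P_j(t)\,dt \tag{7}$$
whenever the left side is absolutely integrable.

Set
$$\Psi(t)=tP(t)+Q(t),\qquad B(\alpha)=\Psi(\alpha)+e^{2\alpha c}\Psi(-\alpha).$$
Use (7), condition (P), the inequality $r\le2c$, and the fact that $\Psi(\alpha)\ge0$ for $\alpha>0$. They give
$$
\begin{aligned}
S:=\mathbb E[D_r(U)U]&=\int_0^\infty D_r(\alpha)\bigl[\Psi(\alpha)+e^{r\alpha}\Psi(-\alpha)\bigr]d\alpha\\
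&\ge\int_0^\infty D_r(\alpha)\,e^{-(2c-r)\alpha}B(\alpha)\,d\alpha .
\end{aligned}\tag{8}
$$

For $\alpha,u\ge0$, conditions (P) and (M) give
$$D_r(u-\alpha)\ge D_r(|u-\alpha|)\ge D_r(u+\alpha).$$
Hence $\delta(\alpha)\ge\delta(-\alpha)$, and Lemma S1.1 yields
$$B(\alpha)\ge Q(\alpha)+(1-\alpha/\alpha')\,e^{2\alpha c}Q(-\alpha)\ge0. \tag{9}$$
Therefore $\mathbb E[D(M_{\hat\jmath})M_{\hat\jmath}]=rS\ge0$. ∎

## S3. Proof of Proposition 5.2

We first quantify the preceding argument.

**Lemma S3.1.** *In the setting of Section S2, let $c\in[c_0,c_1]$ and $K\ge2c_1+2$. Put $\Xi=\mathbb E\bigl[U|U|-X_0|X_0|\bigr]$. Then*
$$\mathbb E(U-X_0)\le C_KS+13\,\Xi/K,$$
*where $C_K$ depends only on $K,\ell,c_0,c_1$.*

*Proof.* For $v\le u$ we have $u|u|-v|v|\ge\frac12(u-v)\max(|u|,|v|)$. So the complement of the event $E=\{-K\le X_0\le U\le K\}$ contributes at most $2\Xi/K$ to $\mathbb E(U-X_0)$. It remains to bound the contribution of $E$.

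Suppose first that $\Pr(Y<K)<1/2$. Since $\Pr(X_0>K/2)<1/4$, the event $\{U\ge K,\ X_0\le K/2\}$ has probability at least $1/4$. Thus $\Xi\ge3K^2/16$, and $E$ contributes at most $2K\le11\,\Xi/K$.

Now suppose $\Pr(Y<K)\ge1/2$. Uniformly in $0<r\le2c_1$, the function $D_r$ is bounded, Lipschitz, and bounded below on compact sets. By (8) and (9),
$$\int_0^{K+1}B+\int_{-K-1}^{K+1}Q\le C_KS. \tag{10}$$
Applying (7) with $\psi(t,u)=(u-t)\mathbf 1\{|t|\le K\}$ gives
$$\mathbb E[(U-Y)\mathbf 1_E]\le C_KS .$$

To bound $Y-X_0$, let $q(t)=\Pr(Y<t)/\Phi(t-c)\in[0,1]$. Take $\alpha\in[K,K+1]$ and put $b=\alpha+c$. The set $\{Y<\alpha\}$ has Gaussian quantile in $[0,\alpha-c]$, so (2) gives $P(\alpha)\ge\varphi(\alpha-c)$. With $\tau=\Phi^{-1}(\Pr(Y<-\alpha))$, inequality (3) gives $-\Psi(-\alpha)\le(\alpha/b)|\tau|\varphi(\tau)$. Consequently
$$B(\alpha)\ge\frac\alpha b\bigl(b\varphi(b)-|\tau|\varphi(\tau)\bigr)=\frac\alpha b\int_b^{|\tau|}(u^2-1)\varphi(u)\,du\ge\tfrac12\Phi(-b)\bigl(1-q(-\alpha)\bigr). \tag{11}$$

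By (7), $Y$ has a density. For $|t|\le K+1$ it equals
$$\sum_j\frac{D_r(t)}{D_r(t+\delta_j(t))}P_j(t)\ge P(t)-C_KQ(t),$$
because $D_r(t+\delta)\le D_r(t)(1+C_K\delta)$. The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$, so (2) gives $P(t)\ge q(t)\varphi(t-c)$. It follows that $q'\ge-C_KQ$ almost everywhere on $[-K-1,K+1]$.

Integrate from $-\alpha$ to $t$ and use (10) and (11). For $|t|\le K$ this gives $1-q(t)\le C_K(B(\alpha)+S)$. Averaging over $\alpha\in[K,K+1]$ gives $1-q(t)\le C_KS$. Finally,
$$\mathbb E[(Y-X_0)\mathbf 1_E]\le\int_{-K}^K\Phi(t-c)(1-q(t))\,dt\le C_KS .\qquad∎$$

*Proof of Proposition 5.2.* By approximation with finite subsets, we may assume that $N$ is finite. For each $r>0$ the minimizing direction $\hat e$ is almost surely unique. Put $U=c+\hat e\cdot z_1$. Dominated convergence and exchangeability give
$$F'(r)=-\mathbb E[D_r(U)U].$$
Conditionally on $z_2,\dots,z_n$, this is the setting of Theorem 5.1 when $r\le2c$. That proves the first assertion.

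For the second, fix $r\le2c$. The direction $e_0$ of Section S2 is now the leave-one-out minimizer. It is independent of $z_1$, so $X_0\sim N(c,1)$. Averaging Lemma S3.1 gives
$$\mathbb E(U-X_0)\le-C_KF'(r)+13\,\bar\Xi/K, \tag{12}$$
where $\bar\Xi$ is the mean of $\Xi$. We claim that $\mathbb E(U-X_0)\ge aw$ and $\bar\Xi\le Cw$.

*Lower bound on the shift.* Let $\bar z$ be the sample mean, and let $\tilde e$ attain $V=\max_{e\in N}e\cdot\bar z$. Since $z_1-\bar z$ is independent of $\bar z$, the variable $\tilde e\cdot z_1$ has the law of $V+\sqrt{1-1/n}\,G$, with $G$ independent of $V$. Also $\mathbb EV=w$ and $\operatorname{Var}V\le1/n$. Comparing the training losses of $\hat e$ and $\tilde e$ gives
$$
\begin{aligned}
\|D\|_\infty\,\mathbb E(U-X_0)&\ge\mathbb E[L(X_0)-L(U)]\\
&\ge\mathbb E[L(c+G)-L(c+w+G)]-Cn^{-1/2}\ge aw-Cn^{-1/2}.
\end{aligned}
$$
The last term is absorbed when $w\sqrt n$ is large enough.

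*Upper bound on $\bar\Xi$.* Exchangeability gives $\mathbb E(U-X_0)=\mathbb E\,\hat e\cdot\bar z\le w$. Let $\mathbf Z$ be the matrix with rows $z_i$. Integrating $2|t|\le2c+2|t-c|$ from $X_0$ to $U$ gives
$$\bar\Xi\le2cw+\frac1n\,\mathbb E\Bigl[\max_{e\in N}\|(\mathbf Ze)_+\|^2-\min_{e\in N}\|(\mathbf Ze)_-\|^2\Bigr].$$
Let $\mathbf G\sim N(0,I_n)$. For $e\in N$ and $v\ge0$ with $\|v\|\le1$, compare the Gaussian processes
$$v\cdot\mathbf Ze+\|v\|G\qquad\text{and}\qquad\|v\|\,e\cdot z+v\cdot\mathbf G .$$
Their covariances differ by $(\|v\|\|v'\|-v\cdot v')(1-e\cdot e')$, which is nonnegative and vanishes when $e=e'$. The Slepian and Gordon inequalities, with the symmetry $\mathbf Z\mapsto-\mathbf Z$, therefore give
$$\mathbb E\max_e\|(\mathbf Ze)_+\|\le\mathbb E\|\mathbf G_+\|+\bar w,\qquad \mathbb E\min_e\|(\mathbf Ze)_-\|\ge\mathbb E\|\mathbf G_+\|-\bar w,$$
where $\bar w=1+\mathbb E\max_e|e\cdot z|\le2+2\sqrt n\,w$. The maximum is $1$-Lipschitz in $\mathbf Z$, so its variance is at most one. Hence
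$$\bar\Xi\le2cw+\frac{1+4\bar w(\sqrt n+\bar w)}n\le Cw .$$

*Conclusion.* A sufficiently large constant $K$ in (12) gives $F'\le-aw$ on $(0,2c]$. The comparison above also gives $\mathbb E\max_e\frac1n\sum_i(c+e\cdot z_i)^2\le C$. Since $\ell''$ is bounded, $F(r)-Cr^2$ is concave. Thus $F'(r)\le-aw+C(r-2c)$ for $r\ge2c$. Decreasing $a$ completes the proof. ∎

## S4. Proof of Theorem 5.3

Put $\eta_n=\sqrt{\log n/n}$. Partition the unit vectors of $\Theta$ into the $O(n)$ nonempty slices
$$N_k=\{e:k/n\le e\cdot\mu<(k+1)/n\}.$$
Let $c_k=k/n$ and $w^{(k)}=w(N_k)$. Let $F_k$ be the profile defined by $N_k$ and $c_k$. For a Lipschitz function $\psi$, write
$$T_k^\psi(r,e)=\frac1n\sum_i\psi\bigl(r(c_k+e\cdot z_i)\bigr).$$
For bounded $r$, replacing $c_k$ by $e\cdot\mu$ changes this by $O(1/n)$.

*Uniform estimates.* With probability at least $1-1/(2n)$, for all $k$, all $r\le4\rho_1$ and $\psi\in\{\ell,g\}$,
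$$\Bigl|\inf_{N_k}T_k^\ell(r,\cdot)-F_k(r)\Bigr|\le C\eta_n,\qquad \sup_{N_k}\bigl|T_k^\psi-\mathbb ET_k^\psi\bigr|\le C(w^{(k)}+\eta_n). \tag{13}$$
Indeed, symmetrization and contraction bound the expectation of each one-sided supremum by $2r\operatorname{Lip}(\psi)\,w^{(k)}$. The infimum and the suprema are $Cn^{-1/2}$-Lipschitz in $\mathbf Z$. Gaussian concentration and a union bound then give (13) on a grid of radii with spacing $1/n$. The same argument with $\psi=|\cdot|$ bounds $\sup_e\frac1n\sum_i|e\cdot z_i|$ by $C$, both in mean and with the required probability. This extends (13) between grid points.

*Near-minimizers stay away from zero.* Take a unit vector $e^\circ\in\Theta$ with $e^\circ\cdot\mu\ge\rho_0$. Taylor's theorem gives
$$R(te^\circ)\le f(0)-D(0)\rho_0t+Ct^2+C\varepsilon t .$$
Fix a small constant $t>0$. If $\varepsilon$ is small enough, then $R_n(te^\circ)\le f(0)-a$ outside an event of probability $1/(2n)$. On the other hand, $R_n(\theta)\ge f(0)-C\|\theta\|$ throughout $\Theta$. So, for some constant $r_0>0$ and all small enough $\varepsilon$,
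$$\text{every near-minimizer has }\|\theta\|\ge r_0. \tag{14}$$

*The slope.* Let $\theta=re$ satisfy the hypotheses, with $e\in N_k$ and $c=e\cdot\mu$. If $r>4\rho_1$, then $1-\beta>1/2$. Otherwise (13) gives $\mathrm{Gap}(\theta)\le C(w^{(k)}+\eta_n)$. By taking the constant in the hypothesis large, we obtain
$$w^{(k)}\ge a\,\mathrm{Gap}(\theta),\qquad w^{(k)}\ge C'(\varepsilon+\sqrt{\eta_n}), \tag{15}$$
with $C'$ as large as needed. Since $w^{(k)}\le w_1$, this also makes $\varepsilon$ small enough for (14).

If $c_k<r_0/8$, then $c\le r_0/4$ and $1-\beta\ge1/2$. Otherwise Proposition 5.2 applies to $N_k$ with $c_0=r_0/8$. Call its small constant $a_1$, and assume without loss that $a_1w_1\le\rho_1$. Put $r'=2c_k+a_1w^{(k)}$.

Suppose that $r\le2c_k+a_1w^{(k)}/2$. The function $r\mapsto\mathbb Eg(r(c_k+G))$ is $C$-Lipschitz. Hence (13) and Proposition 5.2 give
$$R_n(\theta)-\inf_{e'\in N_k}R_n(r'e')\ge(a_1w^{(k)}-C\varepsilon)(r'-r)-C\varepsilon w^{(k)}-C\eta_n .$$
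By (15), the right side is at least $(a_1w^{(k)})^2/8>n^{-1/2}$. This contradicts near-minimality, since $r'N_k\subseteq\Theta$.

Therefore $r-2c\ge a_1w^{(k)}/2-2/n\ge a\,\mathrm{Gap}(\theta)$. Dividing by $r\le4\rho_1$ proves the bound on $1-\beta$.

*The calibration error.* In every case above, $r$ is bounded below by a positive constant. Thus $r-2c=r(1-\beta)\ge a\min\{\mathrm{Gap}(\theta),1\}$. Since $|c|\le\rho_1$, formula (1) gives $\mathrm{ECE}(\theta)\ge a\min\{r-2c,1\}$. ∎

## S5. Proof of Theorem 5.4

Let $e_*=\mu/\rho$ and $\mathcal R(r,c)=\mathbb Ef(r(c+G))$. All $o(1)$ terms are in probability.

**Part 1.** Here $f=\ell+\varepsilon g$ with $g$ nonincreasing, and $\varepsilon$ is at most a small constant times $\kappa$. Let $\theta=re$ be a near-minimizer. If $r>4\rho$, both $1-\beta$ and the ECE are bounded below by constants. By (14), we may therefore assume $r\in[r_0,4\rho]$. By Theorem 5.3, it is enough to show that $\mathrm{Gap}(\theta)\ge a\kappa$.

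Let $\bar z_\perp$ be the component of $\bar z$ orthogonal to $e_*$, so that $\|\bar z_\perp\|\to\sqrt\kappa$. Put
$$v=\frac{\bar z_\perp}{\|\bar z_\perp\|},\qquad s=\sqrt\kappa\,\min\Bigl\{\frac1{2\rho},\frac1{\sqrt{\kappa_1}}\Bigr\},\qquad e'=\sqrt{1-s^2}\,e_*+sv .$$
Given $\bar z_\perp$, the variables $v\cdot(z_i-\bar z)$ are distributed as independent standard normals minus their sample mean. They are independent of the variables $e_*\cdot z_i$. Thus, uniformly in $r\le4\rho$,
$$R_n(re')=\mathcal R(r,c')+o(1),\qquad c'=\rho\sqrt{1-s^2}+s\sqrt\kappa\ge\rho+a\kappa .$$
Since $-f'\ge D>0$ and $e\cdot\mu\le\rho$,
$$R_n(\theta)\le\mathcal R(r,c')+o(1)\le\mathcal R(r,\rho)-a\kappa+o(1)\le R(\theta)-a\kappa+o(1).$$
This is the required bound on the gap.

**Part 2.** Normalize FCL as $f=t\,\mathrm{Foc}+(1-t)\,\mathrm{Br}$ with $t=1/(1+\lambda)$. All constants below are uniform in $t\in[0,1]$.

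*The population derivative.* We have
$$-\mathrm{Foc}'(u)=\sigma(-u)^{\gamma+1}\bigl(1+\gamma A(u)\bigr),\qquad A(u)=e^u\log(1+e^{-u})\in(0,1).$$
Since $A'=A-\sigma$, the derivative of $A(u)-A(-u)$ is $A(u)+A(-u)-1<1$. For $u>0$ this gives $1+\gamma A(u)<e^{\gamma u}(1+\gamma A(-u))$. Hence $D_f=-f'$ satisfies
$$D_f(-u)=e^uD_f(u)+t\chi(u),$$
where $\chi(u)>0$ for $u>0$ and $\chi$ does not depend on $t$. This is the known under-confidence of binary focal loss [6].

The density $p$ of the margin $M=r(c+G)$ satisfies $p(-u)=e^{-\beta u}p(u)$. Therefore
$$r\,\partial_r\mathcal R=\mathbb E[Mf'(M)]=\int_0^\infty u\,p(u)\Bigl[(e^{(1-\beta)u}-1)D_f(u)+t\chi(u)e^{-\beta u}\Bigr]du. \tag{16}$$
In particular, $\mathcal R(r,\rho)$ is strictly increasing for $r\ge2\rho$.

*The norm is bounded.* The Brier risk on $\{\|\theta\|\ge3\rho\}$ consequently exceeds its value at $2\mu$ by a constant. For a large constant $\bar h$, the risk of $\min(\mathrm{Foc},\bar h)$ on that set likewise exceeds the focal risk at $2\mu$ by a constant. For $r$ in a compact interval, this follows from (16) and uniform convergence as $\bar h\to\infty$. For large $r$, the truncated risk is at least $\min(\mathrm{Foc}(-r),\bar h)\,\Phi(-\rho-1)$, which can be made as large as needed.

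A bounded monotone function of the margin is an integral of half-space indicators. The Vapnik–Chervonenkis bound for half-spaces thus bounds its uniform empirical deviation by $C\sqrt\kappa+o(1)$. For $\kappa\le\kappa_0$, it follows that minimizers exist and have $r\le3\rho$. The proof of (14) also gives $r\ge r_0$, since $-f'(0)$ is bounded below and $f',f''$ are bounded.

*The direction is close to $e_*$.* Let $\theta=re$ be a minimizer. We have $\rho-c=\rho\|e-e_*\|^2/2$, so the slice containing $e$ has width at most $\|e-e_*\|\sqrt\kappa+o(1)$. The second estimate in (13) holds for any fixed Lipschitz function. Applying it to $f$ and using $R_n(re)\le R_n(re_*)$ gives
$$a\|e-e_*\|^2\le\mathcal R(r,c)-\mathcal R(r,\rho)\le C\|e-e_*\|\sqrt\kappa+o(1).$$
The width of that slice is therefore at most $C\kappa+o(1)$.

*The scale equation.* The function $\psi(u)=uf'(u)$ is Lipschitz, because $f'$ and $uf''(u)$ are bounded. Its empirical mean at $\theta$ is zero, by stationarity in $r$. Applying (13) to $\psi$ shows that (16) is at most $C\kappa$ with probability tending to one.

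On the compact range $r\in[r_0,3\rho]$, $|c|\le\rho$, the right side of (16) is at least
$$at+a(1-\beta)\quad\text{if }\beta\le1,\qquad at-C(\beta-1)\quad\text{if }\beta>1 .$$
In either case $1-\beta\le C\kappa-at$, after adjusting the constants. ∎

## References

1. Y. Bai, S. Mei, H. Wang, C. Xiong. Don't just blame over-parametrization for over-confidence: theoretical analysis of calibration in binary classification. ICML, 2021. arXiv:2102.07856.
2. E. Berta, D. Holzmüller, M. I. Jordan, F. Bach. Rethinking early stopping: refine, then calibrate. arXiv:2501.19195.
3. J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. When does optimizing a proper loss yield calibration? NeurIPS, 2023. arXiv:2305.18764.
4. A. Buja, W. Stuetzle, Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.
5. A. M. Carrell, N. Mallinar, J. Lucas, P. Nakkiran. The calibration generalization gap. Preprint, 2022.
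6. N. Charoenphakdee, J. Vongkulbhisal, N. Chairatanakul, M. Sugiyama. On focal loss for class-posterior probability estimation: a theoretical perspective. CVPR, 2021.
7. L. Clarté, B. Loureiro, F. Krzakala, L. Zdeborová. Theoretical characterization of uncertainty in high-dimensional linear classification. arXiv:2202.03295.
8. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.
9. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
10. J. C. Keck. Variational theory of reaction rates. *Adv. Chem. Phys.* 13, 1967.
11. A. V. Kolesnikov, E. Milman. Sharp Poincaré-type inequality for the Gaussian measure on the boundary of convex sets. arXiv:1601.02925.
12. V. Komisarenko, M. Kull. Improving calibration by relating focal loss, temperature scaling, and properness. ECAI, 2024.
13. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
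14. Y. Li, P. Sur. Optimal and provable calibration in high-dimensional binary classification: angular calibration and Platt scaling. arXiv:2502.15131.
15. W. Liang, L. N. Zheng, W. E. Zhang, W. Chen. Focal Calibration Loss: controlling posterior distortion in deep neural classifiers. arXiv:2410.18321.
16. T.-Y. Lin, P. Goyal, R. Girshick, K. He, P. Dollár. Focal loss for dense object detection. ICCV, 2017.
17. A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
18. A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.
19. J. Mukhoti, V. Kulharia, A. Sanyal, S. Golodetz, P. Torr, P. Dokania. Calibrating deep neural networks using focal loss. NeurIPS, 2020.
20. P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.
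21. M. Vilucchio, Y. Dandi, C. Gerbelot, F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. Preprint, 2025.
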